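# A short proof of the risk bound for adaptive one-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve courte de la borne de Kullback-Leibler de Salmon, Lafond, Klopp et Moulines pour la complétion de matrice à partir d'observations binaires, sous leurs hypothèses de bornitude et d'échantillonnage. Si la matrice inconnue est non nulle, la concavité, la condition sur la taille de l'échantillon et le terme résiduel sont superflus. Pour la matrice nulle, nous utilisons les hypothèses de log-concavité et de taille d'échantillon des versions longues de leur travail.

**Mots-clés.** Complétion de matrice, norme nucléaire, symétrisation, contraction.

**Abstract.** We give a short proof of the Kullback-Leibler bound of Salmon, Lafond, Klopp and Moulines for one-bit matrix completion, with their estimator, their regularization parameter and their boundedness and sampling assumptions. The penalty and the curvature of the risk are kept inside the supremum during symmetrization and contraction. This removes the cone condition, the peeling argument and the concentration inequality for empirical processes. For a nonzero unknown matrix, the proof needs no concavity and no condition on the sample size, and it produces no remainder term. For the zero matrix we use the log-concavity and sample size hypotheses of the full versions of their work. An example shows that the weaker sample size condition printed in their note does not suffice in that case, if the minimizer is arbitrary.

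**Keywords.** Matrix completion, nuclear norm, symmetrization, contraction.

## 1 Introduction

Many recommender systems record only whether a user liked an item, and only for a few user-item pairs. In one-bit matrix completion, each answer is a coin flip whose bias is a known function of one entry of a low rank matrix. The goal is to estimate the biases of all the pairs.

The model is due to Davenport *et al.* [3], who assume uniform sampling and a known bound on the nuclear norm. Salmon *et al.* [13] announced a faster rate for a penalized likelihood estimator, under general sampling and without knowledge of the rank. Proofs appeared in the full versions [5, 6] and have two stages. First, convexity and a bound on the score place the error in a cone of nearly low rank matrices. Second, the empirical divergence is compared with its mean uniformly over this cone. The cone is peeled into slices, each slice is treated by a concentration inequality, symmetrization and contraction, and the failure probabilities are summed. The innermost region leaves a remainder of order $\sqrt{\log(d)/n}$.

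Later work refined this scheme. Elsener and van de Geer [4] and Alquier *et al.* [1] treat Lipschitz losses through uniform high probability bounds on the empirical process. Bounds without the remainder appear in [1] for nearly uniform sampling, and in Liu and Weng [9] for the quadratic and Huber losses. Both papers use peeling. The closest simplification we know is that of Chinot *et al.* [2], who replace peeling by a homogeneity argument. Their method needs a convex loss, localization radii found from a fixed point and a sparsity equation, and a uniform deviation bound on the localized set.

The proof below does not localize. We compare a single expected supremum, over the whole parameter set, with its linear counterpart. The latter is bounded by maximizing a quadratic polynomial in one variable, and Markov's inequality concludes. Apart from textbook facts, the only result used without proof is the matrix Bernstein inequality, which [5, 6] also need.

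The ingredients are known, and our contribution is their combination. Keeping a negative quadratic term through symmetrization is the offset idea of Liang *et al.* [8]. The contraction principle [7] with an additive term is due to Meir and Zhang [10]. Transferring tail bounds through $\mathbb E(Z-a)_+$ is in the spirit of Panchenko [11].

### 1.1 Notations

We follow [13]. The space $\mathbb R^{m_1\times m_2}$ carries the scalar product $\langle A|B\rangle=\operatorname{tr}(A^\top B)$. The nuclear, Frobenius and operator norms are $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|_{\sigma,\infty}$, and $\|A\|_\infty=\max_{k,l}|A_{k,l}|$. We set $m=m_1\wedge m_2$, $d=m_1+m_2$ and $x_+=\max(x,0)$. For numbers $p,q$ and matrices $P,Q$ with entries in $(0,1)$, let

$$\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad KL(P,Q)=\frac1{m_1m_2}\sum_{k,l}\mathrm{kl}(P_{k,l},Q_{k,l}).$$

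### 1.2 Model Specification

Let $X^*\in\mathbb R^{m_1\times m_2}$ be the unknown matrix and $r$ its rank. The data are i.i.d. pairs $(E_i,Y_i)_{1\le i\le n}$. The matrix $E_i$ equals the canonical basis matrix $E_{k,l}$ with probability $\pi_{k,l}$. Writing $X_i=\langle X|E_i\rangle$, the label $Y_i\in\{-1,1\}$ satisfies $\mathbb P(Y_i=1\mid E_i)=f(X_i^*)$ for a known link function $f$.

**Assumption 1.** For a known $\gamma>0$, the matrix $X^*$ belongs to $\mathcal X=\{X:\|X\|_\infty\le\gamma\}$.

Put $\ell_1=-\log f$ and $\ell_{-1}=-\log(1-f)$. The estimator is any minimizer

$$\hat X\in\underset{X\in\mathcal X}{\arg\min}\ \Phi_Y^\lambda(X),\qquad \Phi_Y^\lambda(X)=\frac1n\sum_{i=1}^n\ell_{Y_i}(X_i)+\lambda\|X\|_{\sigma,1}.$$

The data take finitely many values, so no question of measurability arises.

## 2 Main results

The link function enters through the constants

$$M_\gamma=\sup_{|x|\le\gamma}2|\log f(x)|,\qquad L_\gamma=\max_{y=\pm1}\sup_{|x|\le\gamma}|\ell_y'(x)|,\qquad K_\gamma=\inf_{|x|\le\gamma}\frac{f'(x)^2}{8f(x)(1-f(x))}.$$

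Throughout, $f:[-\gamma,\gamma]\to(0,1)$ is differentiable, $L_\gamma<\infty$ and $K_\gamma>0$. The statement in [13] needs these conditions to make sense. The assumptions on the sampling are the following.

**Assumption 2.** For some $\mu>0$ and all $k,l$, we have $\pi_{k,l}\ge 1/(\mu m_1m_2)$.

**Assumption 3.** For some $\nu>0$, all the marginals $R_k=\sum_l\pi_{k,l}$ and $C_l=\sum_k\pi_{k,l}$ are at most $\nu/m$.

Since the $\pi_{k,l}$ sum to one, $\mu\ge1$ and $\nu\ge1$. As in [13], we take

$$\lambda=6L_\gamma\sqrt{\frac{2\nu\log d}{mn}}. \tag{1}$$

**Theorem 1.** *Under Assumptions 1, 2 and 3, with $\lambda$ given by (1) and for every $n\ge1$, we have with probability at least $1-d^{-2}$*

$$KL\big(f(X^*),f(\hat X)\big)\le(8r+1)\,\tau,\qquad\text{where }\ \tau=\frac{\mu^2m_1m_2\lambda^2}{K_\gamma}.$$

The bound of [13, Theorem 1] follows, with $c^*=324$.

**Corollary 2.** *In the setting of Theorem 1, suppose that at least one of the following holds:*

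*(a) $X^*\ne0$;*

*(b) $f$ and $1-f$ are log-concave on $[-\gamma,\gamma]$, and $n\ge 2m\log(d)/(9\nu)$.*

*Let $r^*=2m_1m_2r/K_\gamma$ and $\beta=8eM_\gamma\sqrt{\log(d)/n}$. Then, with probability at least $1-d^{-2}\ge1-3/d$,*

$$KL\big(f(X^*),f(\hat X)\big)\le\max\Big(324\,r^*\nu\mu^2L_\gamma^2\frac{\log d}{mn},\ \mu\beta\Big). \tag{2}$$

*The same holds with $\mu\beta$ replaced by $0$.*

*Remark.* Case (a) contains the statement printed in [13] for every nonzero matrix. Case (b) covers every matrix, including zero, under the hypotheses with which the theorem is proved in [5, 6]. There, the concavity mentioned in the abstract of [13] is made precise as convexity of the negative log-likelihood. The note [13] prints the sample size condition as $n\ge2\log(d)/(9\nu)$, without the factor $m$. This appears to be a misprint: Section 3.4 shows that, under the printed condition, (2) can fail at $X^*=0$.

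## 3 Proofs of main results

We give the main argument first. The four lemmas it uses are proved in Section 3.2.

### 3.1 Proof of Theorem 1

If $n<2m\log(d)/\nu$, then $\lambda^2>36L_\gamma^2/m^2$, so $\tau>36L_\gamma^2/K_\gamma$. By Lemma 3 the divergence never exceeds $L_\gamma^2/(2K_\gamma)$, and the theorem holds. From now on, $n\ge2m\log(d)/\nu$.

For $X\in\mathcal X$, define

$$g_i(X)=\ell_{Y_i}(X_i)-\ell_{Y_i}(X_i^*),\qquad D_n(X)=\frac1n\sum_{i=1}^ng_i(X),\qquad D(X)=\mathbb E D_n(X).$$

Then $D(X)=\sum_{k,l}\pi_{k,l}\,\mathrm{kl}\big(f(X^*_{k,l}),f(X_{k,l})\big)$. With $\kappa=K_\gamma/(\mu m_1m_2)$, Assumption 2 and Lemma 3 give

$$D(X)\ \ge\ \mu^{-1}KL\big(f(X^*),f(X)\big)\ \ge\ 2\kappa\|X-X^*\|_{\sigma,2}^2. \tag{3}$$

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data, and set

$$W=\frac{2L_\gamma}n\sum_{i=1}^n\varepsilon_iE_i,\qquad \eta=(\|W\|_{\sigma,\infty}-\lambda)_+ .$$

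*Step 1: comparison with a linear process.* Let $a=4r\lambda^2/\kappa$, and consider the bounded deterministic function

$$A(X)=\lambda\big(\|X^*\|_{\sigma,1}-\|X\|_{\sigma,1}\big)-\tfrac12D(X)-a\,\mathbb 1_{\{X\ne X^*\}}.$$

The function $A+D-D_n$ vanishes at $X^*$. At $\hat X$ it is at least $\frac12D(\hat X)-a$, because $\Phi_Y^\lambda(\hat X)\le\Phi_Y^\lambda(X^*)$. Symmetrization and contraction (Lemma 5) therefore give

$$\mathbb E\big(\tfrac12D(\hat X)-a\big)_+\le\mathbb E\sup_{\mathcal X}\,[A+D-D_n]\le\mathbb E\sup_{X\in\mathcal X}\big[A(X)+\langle W|X-X^*\rangle\big]. \tag{4}$$

*Step 2: the linear supremum.* Let $X\in\mathcal X$ with $\Delta=X-X^*\ne0$. By duality,

$$\langle W|\Delta\rangle\le(\lambda+\eta)\|\Delta\|_{\sigma,1}\le\lambda\|\Delta\|_{\sigma,1}+\eta\sqrt m\,\|\Delta\|_{\sigma,2}.$$

Using Lemma 4 and (3), we obtain

$$\begin{aligned}A(X)+\langle W|\Delta\rangle&\le\big(\lambda\sqrt{8r}+\eta\sqrt m\big)\|\Delta\|_{\sigma,2}-\kappa\|\Delta\|_{\sigma,2}^2-a\\&\le\frac{(\lambda\sqrt{8r}+\eta\sqrt m)^2}{4\kappa}-a\ \le\ \frac{m\eta^2}{2\kappa}.\end{aligned} \tag{5}$$

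The final bound also holds at $X=X^*$, where the left side is $0$.

*Step 3: Markov's inequality.* Lemma 6 with $b=1$ gives $\mathbb P(\|W\|_{\sigma,\infty}\ge t\lambda)\le d^{1-4t}$ for $t\ge1$. Since $d\ge2$,

$$\mathbb E\eta^2\le\lambda^2\int_0^\infty2v\,d^{-3-4v}\,\mathrm dv=\frac{\lambda^2}{8d^3\log^2d}\le\frac{\lambda^2}{md^2}.$$

Insert this and (5) into (4), and multiply by $2\mu$. As $\tau=\mu\lambda^2/\kappa$, the first inequality in (3) yields

$$\mathbb E\Big(KL\big(f(X^*),f(\hat X)\big)-8r\tau\Big)_+\le\frac{\tau}{d^2}.$$

By Markov's inequality, the divergence exceeds $(8r+1)\tau$ with probability at most $d^{-2}$. $\square$

### 3.2 Four standard lemmas

The lower bound in the first lemma is a variant of [3, Lemma 2].

**Lemma 3.** *For $x,y\in[-\gamma,\gamma]$,*

$$2K_\gamma(x-y)^2\le\mathrm{kl}\big(f(x),f(y)\big)\le L_\gamma|x-y|.$$

*In particular, $\mathrm{kl}(f(x),f(y))\le L_\gamma^2/(2K_\gamma)$.*

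*Proof.* The divergence is a weighted average of the two numbers $\ell_{\pm1}(y)-\ell_{\pm1}(x)$, which gives the upper bound. For the lower bound, write $f=\sin^2\theta$ with $\theta\in(0,\pi/2)$, so that $\theta'^2=f'^2/(4f(1-f))\ge2K_\gamma$. Jensen's inequality gives $\mathrm{kl}(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$. Since $-2\log\cos t\ge t^2$ for $|t|<\pi/2$, the mean value theorem yields

$$\mathrm{kl}\big(f(x),f(y)\big)\ge-2\log\cos\big(\theta(x)-\theta(y)\big)\ge\big(\theta(x)-\theta(y)\big)^2\ge2K_\gamma(x-y)^2.$$

The two bounds force $|x-y|\le L_\gamma/(2K_\gamma)$, and the last claim follows. $\square$

The second lemma is the usual decomposition of the nuclear norm, which goes back to Recht *et al.* [12].

**Lemma 4.** *For every $\Delta\in\mathbb R^{m_1\times m_2}$,*

$$\|\Delta\|_{\sigma,1}+\|X^*\|_{\sigma,1}-\|X^*+\Delta\|_{\sigma,1}\le\sqrt{8r}\,\|\Delta\|_{\sigma,2}.$$

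*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the orthogonal complements of the column space and the row space of $X^*$. Put $\Delta''=P\Delta Q$ and $\Delta'=\Delta-\Delta''$. The matrices $X^*$ and $\Delta''$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Hence

$$\|X^*+\Delta\|_{\sigma,1}\ge\|X^*\|_{\sigma,1}+\|\Delta''\|_{\sigma,1}-\|\Delta'\|_{\sigma,1}\ge\|X^*\|_{\sigma,1}+\|\Delta\|_{\sigma,1}-2\|\Delta'\|_{\sigma,1}.$$

The matrix $\Delta'=(I-P)\Delta+P\Delta(I-Q)$ has rank at most $2r$, and $\langle\Delta'|\Delta''\rangle=0$. Thus $\|\Delta'\|_{\sigma,1}\le\sqrt{2r}\,\|\Delta'\|_{\sigma,2}\le\sqrt{2r}\,\|\Delta\|_{\sigma,2}$. $\square$

The third lemma is symmetrization followed by the contraction argument of [10].

**Lemma 5.** *Let $D$, $D_n$ and $W$ be as in Section 3.1. For every bounded deterministic function $A:\mathcal X\to\mathbb R$,*

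$$\mathbb E\sup_{\mathcal X}\,[A+D-D_n]\le\mathbb E\sup_{X\in\mathcal X}\big[A(X)+\langle W|X-X^*\rangle\big].$$

*Proof.* Let $(\tilde g_i)$ be an independent copy of $(g_i)$. Jensen's inequality and the symmetry of $\tilde g_i-g_i$ give

$$\mathbb E\sup\,[A+D-D_n]\le\mathbb E\sup\Big[A+\frac1n\sum_i\varepsilon_i(\tilde g_i-g_i)\Big]\le\mathbb E\sup\Big[A+\frac2n\sum_i\varepsilon_ig_i\Big].$$

For the second inequality, note that the middle bracket is the average of $A+\frac2n\sum_i\varepsilon_i\tilde g_i$ and $A-\frac2n\sum_i\varepsilon_ig_i$. Each of these has the law of the last bracket.

Now let $u,g,h$ be bounded functions on $\mathcal X$ with $|g(X)-g(X')|\le|h(X)-h(X')|$ for all $X,X'$. Then

$$\begin{aligned}\sup(u+g)+\sup(u-g)&\le\sup_{X,X'}\big[u(X)+u(X')+|h(X)-h(X')|\big]\\&=\sup(u+h)+\sup(u-h),\end{aligned}$$

where the equality uses the symmetry between $X$ and $X'$. In other words, $\mathbb E\sup(u+\varepsilon g)\le\mathbb E\sup(u+\varepsilon h)$ for a uniform sign $\varepsilon$.

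Since $\ell_{\pm1}$ are $L_\gamma$-Lipschitz, this applies to $g=\frac2ng_i$ and $h(X)=\frac2nL_\gamma\langle E_i|X-X^*\rangle$, conditionally on the data and on the signs other than $\varepsilon_i$. Making the replacement for $i=1,\dots,n$ in turn proves the lemma. $\square$

The last lemma specializes the matrix Bernstein inequality [14, Theorem 1.6], which reads as follows. Let $Z_1,\dots,Z_n$ be independent centered $m_1\times m_2$ matrices with $\|Z_i\|_{\sigma,\infty}\le1$. If $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have operator norm at most $s$, then for $x>0$,

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{\sigma,\infty}\ge x\Big)\le d\exp\Big(-\frac{x^2}{2s+2x/3}\Big). \tag{6}$$

**Lemma 6.** *Let $(\xi_i,E_i)$ be independent pairs with $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid E_i]=0$. Suppose that Assumption 3 holds and that $n\ge2m\log(d)/(b^2\nu)$ for some $b>0$. Then, with $\lambda$ given by (1) and for all $t>0$,*

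$$\mathbb P\Big(\Big\|\frac{2L_\gamma}n\sum_i\xi_iE_i\Big\|_{\sigma,\infty}\ge t\lambda\Big)\le d^{\,1-9t^2/(1+bt)}.$$

*Proof.* For $Z_i=\xi_iE_i$ we have $\mathbb EZ_iZ_i^\top\preceq\operatorname{diag}(R_k)$ and $\mathbb EZ_i^\top Z_i\preceq\operatorname{diag}(C_l)$, so we may take $s=n\nu/m$. The number $x_0=n\lambda/(2L_\gamma)$ satisfies $x_0^2=18s\log d\le(3bs)^2$. Apply (6) with $x=tx_0$. $\square$

### 3.3 Proof of Corollary 2

If $X^*\ne0$, then $r\ge1$, and the claim follows from Theorem 1 because

$$(8r+1)\tau\le9r\tau=324\,r^*\nu\mu^2L_\gamma^2\frac{\log d}{mn}.$$

Suppose now that $X^*=0$ and that (b) holds. Consider the score $\Sigma^*=\frac1n\sum_i\ell'_{Y_i}(0)E_i$. We have $\mathbb E[\ell'_{Y_i}(0)\mid E_i]=-f'(0)+f'(0)=0$. Lemma 6, with $\xi_i=\ell'_{Y_i}(0)/L_\gamma$, $b=3$ and $t=2$, shows that $\|\Sigma^*\|_{\sigma,\infty}<\lambda$ with probability at least $1-d^{-4}$. On this event, convexity of $\ell_{\pm1}$ gives, for every nonzero $X\in\mathcal X$,

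$$\Phi_Y^\lambda(X)-\Phi_Y^\lambda(0)\ge\langle\Sigma^*|X\rangle+\lambda\|X\|_{\sigma,1}>0.$$

Hence $\hat X=0$ and the divergence vanishes. $\square$

### 3.4 The sample size condition at the zero matrix

This example justifies the remark of Section 2 and is not used in the proofs above. Take $m_1=m_2=m\to\infty$, uniform sampling with $\mu=\nu=1$, the logistic link, $\gamma=1$, $X^*=0$ and $n=\lfloor m^{9/10}\rfloor$. Then $n\ge2\log(d)/9$ for large $m$, and $n\lambda\to0$.

A given observation shares its row or its column with another one with probability at most $2n/m\to0$. Let $q$ count the observations that share neither and have label $1$. By Markov's inequality and the law of large numbers, $q\ge n/3$ with probability tending to one. Permute the rows and columns so that these observations form the diagonal of the upper left $q\times q$ block. All the other observations then lie in the lower right block.

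Let $X$ be a minimizer, with diagonal blocks $B$ and $B'$. By duality, $\|X\|_{\sigma,1}\ge\operatorname{tr}B+\|B'\|_{\sigma,1}$. Let $J$ be the $q\times q$ matrix of ones and $\tilde X=\operatorname{diag}(J,B')$, so that $\|\tilde X\|_{\sigma,1}=\operatorname{tr}J+\|B'\|_{\sigma,1}$. For large $m$, the function $x\mapsto\ell_1(x)+n\lambda x$ decreases on $[-1,1]$. Therefore $\Phi_Y^\lambda(\tilde X)\le\Phi_Y^\lambda(X)$, and $\tilde X$ is also a minimizer. When $q\ge n/3$, it satisfies

$$KL\big(f(0),f(\tilde X)\big)\ge\frac{q^2}{m^2}\,\mathrm{kl}\big(\tfrac12,f(1)\big)\ge c\,m^{-1/5}$$

for a constant $c>0$. The right side of (2) is $\mu\beta=O(m^{-9/20}\sqrt{\log m})$, whatever constant replaces $324$. So (2) fails for this minimizer with probability tending to one.

## Références

[1] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. arXiv:1702.01402, 2017.

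[2] G. Chinot, G. Lecué, and M. Lerasle. Robust high dimensional learning for Lipschitz and convex losses. arXiv:1905.04281, 2019.

[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. arXiv:1209.3672, 2012.

[4] A. Elsener and S. van de Geer. Robust low-rank matrix estimation. arXiv:1603.09071, 2016.

[5] O. Klopp, J. Lafond, É. Moulines, and J. Salmon. Adaptive multinomial matrix completion. arXiv:1408.6218, 2014.

[6] J. Lafond, O. Klopp, É. Moulines, and J. Salmon. Probabilistic low-rank matrix completion on finite alphabets. In *NIPS*, 2014. arXiv:1412.2632.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015. arXiv:1502.06134.

[9] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

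[10] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

[11] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31(4):2068–2081, 2003.

[12] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 52(3):471–501, 2010.

[13] J. Salmon, J. Lafond, O. Klopp, and É. Moulines. Adaptive one-bit matrix completion. Conference note.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
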